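# A characterization of the rigidity of ideal efficient solutions in parametric vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which perturbations of a vector objective can move an ideal efficient solution. The objective is $f_0(x)+G(x)p$, where the matrices $G(x)$ lie in a given linear space $\mathcal M$, while $f_0$ and the feasible region are arbitrary. An algebraic condition on $\mathcal M$ and the ordering cone decides between two behaviours. If it fails, some quadratic problem is solvable for every $p$ and its solution mapping is nowhere locally constant. If it holds, solvability at finitely many prescribed parameters forces one point to be ideal on a whole ball. In that case a reversed minimax inequality holds for approximate solutions, and the solvable parameters where the solution is not locally constant form a porous set. For two criteria the condition is a rank-one test, which fails from three criteria on. Nonlinear perturbations and moving feasible regions are also treated.

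## 1. Introduction and problem statement

An ideal efficient solution minimizes all the criteria of a vector optimization problem at once. When the criteria are perturbed, each of their minimizers tends to move, and an ideal solution survives only if they move together or do not move at all. The purpose of this paper is to find out when they can move together, and what follows when they cannot.

Let $P=\mathbb R^k$ and $\mathbb Y=\mathbb R^m$. Let $C\ne\{0\}$ be a closed, pointed, convex cone in $\mathbb Y$, and let $\mathcal M$ be a linear space of $m\times k$ matrices. A *problem with pattern $\mathcal M$* is a family

$$
C\text{-}\min\ f(p,x)=f_0(x)+G(x)p\quad\text{subject to}\quad x\in\mathcal R, \tag{VOP$_p$}
$$

where $\mathcal R$ is any nonempty set and $f_0:\mathcal R\to\mathbb Y$, $G:\mathcal R\to\mathcal M$ are any mappings. The pattern records how the parameters enter the criteria. As in [12], the failure of ideal efficiency is measured by the merit function

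$$
\nu(p,x)=\sup_{z\in\mathcal R}\operatorname{dist}\big(f(p,z)-f(p,x),C\big),
$$

and the set of ideal efficient solutions is $\mathrm{IE}(p)=\{x\in\mathcal R:\nu(p,x)=0\}$. The function $\nu(\cdot,x)$ is convex and lower semicontinuous. Hence the *cell* $K(x)=\{p:x\in\mathrm{IE}(p)\}$ is closed and convex. The *exceptional set*

$$
\Sigma=\operatorname{dom}\mathrm{IE}\setminus\bigcup_{x\in\mathcal R}\operatorname{int}K(x)
$$

consists of the solvable parameters at which no solution withstands all small changes of $p$.

Sufficient conditions for the Lipschitz lower semicontinuity of $\mathrm{IE}$ were proposed by Uderzo [12], who later studied continuous selections [13]. The stability of ideal Nash equilibria is considered in [3]. The present question comes from the opening example of [12].

**Example 1.** Let $C=\mathbb R^2_+$, let $\mathcal R$ be the triangle with vertices $(0,0),(1,0),(0,1)$, and let

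$$
f(p,x)=(p_1x_1+p_2x_2,\ p_1x_2-p_2x_1). \tag{1}
$$

For $p=(\cos t,\sin t)$ with $t\in[0,2\pi)$, this is the rotation example of [12]. The ideal solution is $(0,0)$ for $t=0$, it is $(1,0)$ on $[\pi/2,3\pi/4]$, and it is $(0,1)$ on $[5\pi/4,3\pi/2]$. For other $t$ there is none. So the solution changes only across gaps of unsolvability.

In contrast, the objective $(\frac12\|x\|^2-\langle p,x\rangle)(1,1)$ on $\mathcal R=\mathbb R^2$ gives $\mathrm{IE}(p)=\{p\}$ for every $p$.

One might attribute the gaps to the corners of the triangle. It turns out that they are forced by the pattern of (1), whatever the feasible region and whatever term $f_0$ is added. Theorem 1 identifies all patterns with this effect. For them it shows that a ball of parameters either lies in one cell or is close to a gap of proportional size. It also shows that solvability at finitely many parameters, chosen independently of the problem, yields a common ideal solution on a whole ball.

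Section 2 introduces the algebraic condition and gives tests for it. Section 3 proves the main technical estimate. Section 4 contains the characterization and its extensions, and Section 5 some closing comments.

Norms are Euclidean, with the operator norm for matrices. The closed ball is $\mathrm B(p,r)$, the closed unit ball is $\mathbb B$, and $\mathrm B(S,r)=\{p:\operatorname{dist}(p,S)\le r\}$. Lebesgue measure is denoted by $|S|$ and Hausdorff dimension by $\dim_H S$. The positive dual cone $C^*$ spans $\mathbb Y$, because $C$ is closed and pointed. The letter $\Omega$ always denotes a nonempty, bounded, open, convex subset of $P$. A *$\delta$-net* of $\Omega$ is a finite set $N\subseteq\Omega$ with $\Omega\subseteq\mathrm B(N,\delta)$.

## 2. Rigid perturbation patterns

**Definition 1.** The pattern $\mathcal M$ is *$C$-rigid* if $S=0$ is the only symmetric bilinear mapping $S:P\times P\to\mathbb Y$ such that

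$$
S(h,\cdot)\in\mathcal M\quad\text{and}\quad S(h,h)\in C,\qquad\forall h\in P. \tag{2}
$$

The symmetric mappings satisfying the first requirement form the first prolongation of $\mathcal M$, in the terminology of [2]. When a solution depends smoothly on $p$, (2) expresses the symmetry and semidefiniteness relations of comparative statics [10], written for all scalarizations at once.

**Proposition 1 (Tests for rigidity).**

(i) *A $C$-rigid pattern contains no nonzero matrix $c\xi^\top$ with $c\in C$ and $\xi\in P$.*

(ii) *The converse of* (i) *holds if $\dim\operatorname{span}C\le2$. It fails, with $k=2$, for every $C$ with $\dim\operatorname{span}C\ge3$.*

(iii) *$\mathcal M$ is $\mathbb R^m_+$-rigid if and only if there are $k\times k$ matrices $T_1,\dots,T_m$, with every $T_i+T_i^\top$ positive definite, such that*

$$
\sum_{i=1}^mT_iA_i=0,\qquad\forall A\in\mathcal M,
$$

*where $A_i\in\mathbb R^k$ is the $i$-th row of $A$, written as a column.*

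*Proof.* (i) Otherwise $S(h,h')=\langle\xi,h\rangle\langle\xi,h'\rangle c$ is a nonzero solution of (2).

(ii) Let $\dim\operatorname{span}C\le2$ and let $S\neq0$ satisfy (2). The cone $C$ is generated by at most two independent vectors. By polarization $S$ takes values in their span, and its coordinates are positive semidefinite forms. Two such forms are simultaneously diagonal in some basis $b_1,\dots,b_k$ of $P$: split off the kernel of their sum, and use the sum as an inner product on a complement. Choose $i$ with $c=S(b_i,b_i)\ne0$. Then $c\in C$ and $S(b_i,\cdot)=c\xi^\top\in\mathcal M$, where $\xi$ is the $i$-th vector of the dual basis.

Now let $c_1,c_2,c_3\in C$ be independent, let $k=2$, and set

$$
S(h,h')=h_1h_1'c_1+h_2h_2'c_2+(h_1+h_2)(h_1'+h_2')c_3 .
$$

The pattern $\{S(h,\cdot):h\in P\}$ is not $C$-rigid. For $h\ne0$, at least two of the numbers $h_1,h_2,h_1+h_2$ are nonzero, so $S(h,\cdot)$ has rank two.

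(iii) Let $V$ be the span of the tuples $(A_1\xi^\top,\dots,A_m\xi^\top)$, with $A\in\mathcal M$ and $\xi\in P$. A tuple $(Z_i)$ lies in $V$ exactly when, for every $h$, the matrix with rows $Z_ih$ lies in $\mathcal M$. So rigidity means that $V$ misses the compact convex set $\Pi$ of tuples of symmetric positive semidefinite matrices with total trace one. By strict separation, this happens exactly when some functional $\sum_i\operatorname{tr}(T_iZ_i)$ vanishes on $V$ and is positive on $\Pi$. These are the two stated conditions. $\square$

Thus, for the componentwise order, rigidity is a semidefinite feasibility problem. The three directions used in (ii) are borrowed from Šverák's example [11].

**Example 2.** The following patterns are $C$-rigid.

(a) The pattern of (1), for every admissible cone $C\subseteq\mathbb R^2$. Indeed $\det G(x)=-\|x\|^2$, so Proposition 1(ii) applies.

(b) The pattern $G(x)p=\langle p,x\rangle e$, where $e\notin C\cup-C$. Here (2) gives $S(h,h)\in\mathbb Re\cap C=\{0\}$.

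(c) The pattern of all linear perturbations, $G(x)p=px$ with $p\in\mathbb R^{m\times n}$, if $m\ge2$. Here $S(p,p')=p'z(p)$ with $z$ linear. For $i\ne j$, symmetry gives $\langle u',z(e_iu^\top)\rangle e_j=\langle u,z(e_ju'^\top)\rangle e_i$. Hence $z=0$.

**Remark 1.** Suppose that an affine mapping takes values in $C$ on an open set $U$, and a value in $-C$ at some point of $U$. Then it vanishes identically. Indeed, that value lies in $C\cap-C=\{0\}$, so the range of the linear part also lies in $C\cap-C$.

**Lemma 1.** *Let $\mathcal M$ be $C$-rigid, let $U\subseteq P$ be open and convex, and let $v:U\to\mathbb Y$. Suppose that for every $p\in U$ there is $A_p\in\mathcal M$ with*

$$
v(q)-v(p)-A_p(q-p)\in C,\qquad\forall q\in U.
$$

*Then $v$ is affine.*

*Proof.* For $y^*\in C^*$, the function $\langle y^*,v\rangle$ has the subgradient $A_p^\top y^*$ at each $p$, so it is convex. Since $C^*$ spans $\mathbb Y$, the mapping $v$ is locally Lipschitz, and $\mathrm Dv(p)=A_p$ almost everywhere.

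Let $v_\rho$ be a mollification of $v$ by a nonnegative kernel, defined on the open convex set $\{p:\mathrm B(p,\rho)\subseteq U\}$. Then $\mathrm Dv_\rho$ takes values in $\mathcal M$, and $\langle y^*,v_\rho\rangle$ is convex for every $y^*\in C^*$. As $C^{**}=C$, each $\mathrm D^2v_\rho(p)$ satisfies (2) and therefore vanishes. So $v_\rho$ is affine, and it remains to let $\rho\to0$. $\square$

## 3. A rigidity estimate on finite nets

Throughout this section $\mathcal M$ is $C$-rigid. The aim is to show that Lemma 1 survives when the data are given only on a finite net, with no error due to the mesh.

For $\delta>0$ and $\epsilon\ge0$, a *$(\delta,\epsilon)$-jet* on $\Omega$ consists of a $\delta$-net $N$ of $\Omega$ and pairs $(v_p,A_p)\in\mathbb Y\times\mathcal M$, $p\in N$, such that

$$
\operatorname{dist}\big(v_q-v_p-A_p(q-p),C\big)\le\epsilon+\delta\|A_p\|,\qquad\forall p,q\in N. \tag{3}
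$$

It remains a jet if $\delta$ is increased. The term $\delta\|A_p\|$ will absorb nonlinear perturbations.

**Remark 2.** Two elementary facts will be needed.

(a) If $Q$ is nonempty and compact, $Z$ is finite and $\mathrm B(Q,\rho)\subseteq\mathrm B(Z,\rho/2)$, then $\mathrm B(Q,\rho/2)\subseteq\operatorname{conv}Z$. This follows by comparing support functions.

(b) Given $\Omega$ and $\delta$, there is $\gamma\in(0,1)$ such that any set meeting all balls of radius $\gamma$ in $\Omega$ contains a $\delta$-net of $\Omega$. To see this, take a $(\delta/2)$-net $N_0$ and choose $\gamma\le\delta/2$ with $\mathrm B(N_0,\gamma)\subseteq\Omega$.

Compactness alone does not reduce jets to Lemma 1. Convex functions may grow so fast that their normalized limits take only the values $0$ and $+\infty$. The next lemma excludes this by finding, in every ball, a point where the logarithmic derivative is bounded.

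**Lemma 2 (Points of slow growth).** *For every ball $W=\mathrm B(w,r)\subseteq\Omega$ with $r>0$, there are $\lambda,\delta_0>0$ such that every $(\delta,\epsilon)$-jet with $\delta\le\delta_0$ has a point $p\in N\cap W$ satisfying*

$$
\|A_p\|\le\lambda(\|v_p\|+\epsilon). \tag{4}
$$

*Proof.* Put $\widehat C=C\cup-C$. The range of a nonzero $A\in\mathcal M$ is not contained in $\widehat C$. In rank one, this is Proposition 1(i). In higher rank, the unit sphere of the range is connected, whereas $C$ and $-C$ would split it into two disjoint nonempty closed sets. By compactness of the unit sphere of $\mathcal M$, there are therefore unit vectors $h_1,\dots,h_L\in P$ and $\theta>0$ with

$$
\max_{l\le L}\operatorname{dist}(Ah_l,\widehat C)\ge\theta\|A\|,\qquad\forall A\in\mathcal M.
$$

Let $\delta\le r/2$, and suppose that (4) fails at every $p\in N\cap W$. In particular, $A_p\ne0$ at these points. Set $W'=\mathrm B(w,r/2)$ and

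$$
N_l=\{p\in N\cap W:\operatorname{dist}(A_ph_l,\widehat C)\ge\theta\|A_p\|\},\qquad E_l=W'\cap\mathrm B(N_l,\delta).
$$

The compact sets $E_1,\dots,E_L$ cover $W'$.

Let $a$ and $a+th_l$ belong to $E_l$. Choose $p,q\in N_l$ within distance $\delta$ of these two points, respectively. After exchanging their roles if necessary, assume $\|v_q\|\le\|v_p\|$. By (3) and the failure of (4),

$$
\operatorname{dist}(A_p(q-p),-C)\le2\|v_p\|+\epsilon+\delta\|A_p\|\le(2/\lambda+\delta)\|A_p\|.
$$

Since $\|q-p-th_l\|\le2\delta$, it follows that

$$
\theta|t|\,\|A_p\|\le\operatorname{dist}(tA_ph_l,\widehat C)\le(2/\lambda+3\delta)\|A_p\|.
$$

So every line parallel to $h_l$ meets $E_l$ in a set of diameter at most $(2/\lambda+3\delta)/\theta$. Fubini's theorem gives

$$
|W'|\le\sum_{l=1}^L|E_l|\le Lr^{k-1}\,\frac{2/\lambda+3\delta}{\theta}.
$$

This is impossible if $\lambda$ is large and $\delta$ is small. $\square$

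**Proposition 2 (Discrete rigidity estimate).** *Let $Q\subseteq\Omega$ be nonempty and compact. There are $\delta,\kappa>0$ with the following property. For every $\epsilon\ge0$, if a $(\delta,\epsilon)$-jet on $\Omega$ has $(v_{p_0},A_{p_0})=(0,0)$ at some $p_0\in N\cap Q$, then*

$$
\|v_p\|+\|A_p\|\le\kappa\epsilon,\qquad\forall p\in N\cap Q.
$$

*Proof.* Suppose the contrary. Then for each $j$ there is a $(1/j,\epsilon_j)$-jet $(v^j_p,A^j_p)_{p\in N_j}$ that vanishes at some $p_0^j\in N_j\cap Q$ and satisfies

$$
\max_{p\in N_j\cap Q}\big(\|v^j_p\|+\|A^j_p\|\big)>j\epsilon_j. \tag{5}
$$

Subsequences will be extracted without relabelling. Taking $p=p_0^j$ in (3) gives

$$
\operatorname{dist}(v^j_q,C)\le\epsilon_j,\qquad\forall q\in N_j. \tag{6}
$$

*Step 1: a polytope with slow vertices.* Choose $\rho>0$ with $\mathrm B(Q,2\rho)\subseteq\Omega$. Cover $\mathrm B(Q,\rho)$ by finitely many closed balls $W_i$ of radius $\rho/4$ centred in it. By Lemma 2 there is $\lambda$ such that, for large $j$, each $W_i$ contains a point $z_i^j\in N_j$ at which (4) holds. Assume $z_i^j\to z_i\in W_i$ and $p_0^j\to p_0\in Q$. By Remark 2(a),

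$$
Q\subseteq U:=\operatorname{int}\operatorname{conv}\{z_i\}_i .
$$

Set $M_j=\epsilon_j+\max_i\|v^j_{z_i^j}\|$.

*Step 2: an interior bound.* We claim that for every compact $F\subseteq U$ there is $c_F$ such that, for all large $j$,

$$
\|v^j_p\|+\|A^j_p\|\le c_FM_j,\qquad\forall p\in N_j\cap F. \tag{7}
$$

If not, along a subsequence there are $p_j\in N_j\cap F$ with $s_j:=\|v^j_{p_j}\|+\|A^j_{p_j}\|>0$ and $M_j/s_j\to0$. Assume $p_j\to p\in F$ and $(v^j_{p_j},A^j_{p_j})/s_j\to(y,A)\ne(0,0)$. By (6), $y\in C$. Writing (3) for the pair $(p_j,z_i^j)$ and dividing by $s_j$, one obtains in the limit

$$
-y-A(z_i-p)\in C\qquad\text{for every } i.
$$

So $q\mapsto-y-A(q-p)$ takes values in $C$ on $U$, and a value in $-C$ at $p$. By Remark 1, $(y,A)=(0,0)$. This contradiction proves (7).

*Step 3: passage to the limit.* By (5) and (7) with $F=Q$, one has $M_j>0$ for large $j$, and $\epsilon_j/M_j\to0$. Relations (3), (4) and (6) are homogeneous in $(v,A,\epsilon)$. We may therefore assume $M_j=1$ and $\epsilon_j\to0$.

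We may also assume that the maximum defining $M_j$ is always attained at $i=1$. By (4), $\|A^j_{z_1^j}\|\le\lambda$. So, along a subsequence,

$$
\big(v^j_{z_1^j},A^j_{z_1^j}\big)\to(\bar y,\bar A),\qquad\|\bar y\|=1.
$$

Along a further subsequence, the sets $\{(p,v_p^j,A_p^j):p\in N_j\}$ converge in the Painlevé–Kuratowski sense to a set $\Gamma\subseteq P\times\mathbb Y\times\mathcal M$ (see [9, Theorem 4.18]). It contains $(p_0,0,0)$ and $(z_1,\bar y,\bar A)$. By (3),

$$
y'-y-A(q-p)\in C,\qquad\forall(p,y,A),\ (q,y',A')\in\Gamma. \tag{8}
$$

Every $p\in U$ is a limit of points of $N_j$. By (7), one can thus select $(p,v(p),A_p)\in\Gamma$ for each $p\in U$, with $v(p_0)=0$. By (8) and Lemma 1, $v$ is affine.

Applying (8) with first triple $(p_0,0,0)$ gives $v(U)\subseteq C$ and $\bar y\in C$. Hence $v\equiv0$ by Remark 1. Applying (8) with first triple $(z_1,\bar y,\bar A)$ now gives

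$$
-\bar y-\bar A(q-z_1)\in C,\qquad\forall q\in U.
$$

Letting $q\to z_1$ yields $\bar y\in-C$. So $\bar y=0$, contrary to $\|\bar y\|=1$. $\square$

The passage from exact to quantitative rigidity is a familiar theme for differential inclusions $\mathrm Dv\in\mathcal M$ (see [6]). For a linear space $\mathcal M$, the absence of nonaffine Lipschitz solutions is equivalent to a Korn-type integral estimate [1, Proposition 2.6]. Unique continuation for differential inclusions is studied in [4], and [7] shows that cone constraints can compensate for a lack of ellipticity.

These results do not cover the present situation. The inclusion associated with Example 2(a) is a Cauchy–Riemann system and has many nonaffine solutions. The one associated with Example 2(b) is not even elliptic. Moreover, for $\epsilon=0$, Proposition 2 draws an exact conclusion from finitely many points.

## 4. Rigidity conditions for ideal efficiency

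**Remark 3.** If $K(z)$ meets $\operatorname{int}K(x)$, then $f(\cdot,z)=f(\cdot,x)$ by Remark 1, so $K(z)=K(x)$. Hence $\mathrm{IE}$ is constant on the interior of each cell. Since cells are convex, two different cells overlap in a null set.

**Theorem 1 (Characterization of rigidity).** *The following assertions are equivalent. In each of them, "problem" means a problem with pattern $\mathcal M$.*

(i) *$\mathcal M$ is $C$-rigid.*

(ii) *For every $\Omega$ and every nonempty compact $Q\subseteq\Omega$ there are $\delta,\kappa>0$ with the following property. Given any problem, any $\delta$-net $N$ of $\Omega$ and any points $x_p\in\mathcal R$, $p\in N$, one of these points, $\bar x$, satisfies*

$$
\sup_{p\in Q}\nu(p,\bar x)\le\kappa\max_{p\in N}\nu(p,x_p).
$$

*In particular, if $N\subseteq\operatorname{dom}\mathrm{IE}$, then $Q$ lies in a single cell.*

(iii) *There is $\gamma\in(0,1)$ such that, for every problem, every $p\in P$ and every $r>0$, either $\mathrm B(p,r)$ lies in a single cell, or $\mathrm B(p,2r)$ contains a ball of radius $\gamma r$ disjoint from $\operatorname{dom}\mathrm{IE}$.*

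(iv) *There is $\alpha>0$ such that $\dim_H\Sigma\le k-\alpha$ for every problem.*

(v) *For every $\Omega$ there is $\kappa>0$ such that, for every problem, $\operatorname{dom}\mathrm{IE}$ is measurable and some $\bar x\in\mathcal R$ satisfies*

$$
|\Omega\setminus K(\bar x)|\le\kappa\,|\Omega\setminus\operatorname{dom}\mathrm{IE}|.
$$

(vi) *Every problem with $\operatorname{dom}\mathrm{IE}=P$ has a point that is ideal for all $p\in P$.*

*Proof.* Suppose first that (i) fails, and let $S\ne0$ satisfy (2). The problem

$$
\mathcal R=P,\qquad f(p,x)=\tfrac12S(x,x)-S(x,p)
$$

has pattern $\mathcal M$, and $f(p,x)-f(p,p)=\frac12S(x-p,x-p)\in C$. Thus $p\in\mathrm{IE}(p)$ for all $p$, and $K(x)=\{p:S(x-p,x-p)=0\}$. Each cell is the zero set of a nonzero polynomial mapping, hence is null. So $\Sigma=\operatorname{dom}\mathrm{IE}=P$, and each of (ii)–(vi) fails.

From now on assume (i).

*Proof of* (ii). Choose $\rho>0$ with $Q'=\mathrm B(Q,2\rho)\subseteq\Omega$. Let $\delta\le\rho/2$ and $\kappa'$ be given by Proposition 2 for $Q'$. By Remark 2(a), $Q\subseteq\operatorname{conv}(N\cap Q')$.

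Let $\epsilon=\max_{p\in N}\nu(p,x_p)$, which may be assumed finite. Fix $p_0\in N\cap Q'$ and set

$$
\bar x=x_{p_0},\qquad v_p=f(p,\bar x)-f(p,x_p),\qquad A_p=G(\bar x)-G(x_p).
$$

Then

$$
v_q-v_p-A_p(q-p)=f(q,x_p)-f(q,x_q),
$$

and this vector lies within distance $\nu(q,x_q)\le\epsilon$ of $C$. So these data form a $(\delta,\epsilon)$-jet vanishing at $p_0$. By Proposition 2,

$$
\nu(p,\bar x)\le\nu(p,x_p)+\|v_p\|\le(1+\kappa')\epsilon,\qquad\forall p\in N\cap Q'.
$$

By convexity of $\nu(\cdot,\bar x)$, the bound extends to $Q$.

*Proof of* (iii). For $a\in P$ and $t>0$, the objective $f(a+tp,x)$ again has pattern $\mathcal M$. So (ii) and Remark 2(b) give $\gamma\in(0,1)$, depending only on $\mathcal M,C,\Omega,Q$, for which the following holds:

$(\ast)$ For every problem and all $a\in P$, $t>0$, either $a+tQ$ lies in a single cell, or $a+t\Omega$ contains a ball of radius $\gamma t$ disjoint from $\operatorname{dom}\mathrm{IE}$.

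Assertion (iii) is the case $Q=\mathbb B$, $\Omega=\operatorname{int}(2\mathbb B)$.

*Proof of* (iv). In both alternatives of (iii), $\mathrm B(p,2r)$ contains a ball of radius $\gamma r$ disjoint from $\Sigma$. That is, $\Sigma$ is uniformly porous, and the standard counting argument applies. There is an integer $\ell\ge2$, depending only on $\gamma$ and $k$, such that among the $\ell^k$ equal closed subcubes of any cube at least one misses $\Sigma$. By iteration, the part of $\Sigma$ in a unit cube is covered by $(\ell^k-1)^j$ cubes of side $\ell^{-j}$. Hence

$$
\dim_H\Sigma\le\frac{\log(\ell^k-1)}{\log\ell}<k .
$$

*Proof of* (v). By (iv), $D=\operatorname{dom}\mathrm{IE}$ is the union of an open set and a null set, so it is measurable. Apply $(\ast)$ with $|Q|>|\Omega|/2$, and put $\omega=|\gamma\mathbb B|/|\Omega|$. For each copy $\Omega'=a+t\Omega$, either some cell occupies more than half of $\Omega'$, or

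$$
|\Omega'\setminus D|\ge\omega|\Omega'|. \tag{9}
$$

If (9) holds for $\Omega$ itself, any $\bar x$ works with $\kappa=1/\omega$. Otherwise some cell $K=K(\bar x)$ occupies more than half of $\Omega$.

Let $p\in\Omega\setminus K$. The proportion of $p+t(\Omega-p)$ occupied by $K$ is continuous in $t\in(0,1]$. It is zero for small $t$, because $K$ is closed, and it exceeds $1/2$ at $t=1$. So it equals $1/2$ for some copy $\Omega_p$, with $p\in\Omega_p\subseteq\Omega$. By Remark 3, no cell occupies more than half of $\Omega_p$. Hence $\Omega_p$ satisfies (9).

It remains to use Vitali's covering argument. Cover a compact set $F\subseteq\Omega\setminus K$ by finitely many sets $\Omega_p$. Going through them in order of decreasing size, select a maximal disjoint subfamily $(\Omega_i)$. Each set of the cover meets a selected set $\Omega_i$ of at least its size, and so lies in $\Omega_i+\Omega_i-\Omega_i$. With $b=|\Omega+\Omega-\Omega|/|\Omega|\ge1$, this gives

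$$
|F|\le b\sum_i|\Omega_i|\le\frac b\omega\,|\Omega\setminus D|.
$$

By inner regularity, (v) holds with $\kappa=b/\omega$.

*Proof of* (vi). By (iii), each ball $\mathrm B(0,r)$ lies in a cell. These cells coincide by Remark 3. $\square$

Taking infima in (ii) gives the reversed minimax inequality

$$
\inf_{x\in\mathcal R}\ \sup_{p\in Q}\nu(p,x)\le\kappa\max_{p\in N}\ \inf_{x\in\mathcal R}\nu(p,x).
$$

So, under a rigid pattern, a decision fixed in advance is as close to ideal as decisions adapted to $p$, up to a factor independent of the problem. Assertion (v) is the probabilistic counterpart. For $p$ uniformly distributed on $\Omega$, some fixed decision fails to be ideal with probability at most $\kappa$ times the probability that no ideal solution exists.

By (iv), for almost every parameter the problem is either unsolvable or has a locally constant solution mapping. One might expect $\dim_H\Sigma\le k-1$, as in Example 1. The next example shows that no bound below $k$ holds for all rigid patterns.

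**Example 3.** Let $k=m=2$ and $C=\mathbb R^2_+$. Fix $\rho\in(0,1/2)$ and set

$$
\sigma=1-\frac{\rho}{1-\rho},\qquad\tau=\frac\sigma8,\qquad\mu=\frac\sigma{100}.
$$

With $J$ the rotation by $\pi/2$, let $H(u)p=(\langle u,p\rangle,\langle u+\tau Ju,p\rangle)$. Since $\det H(u)=\tau\|u\|^2$, the pattern $\mathcal M=H(\mathbb R^2)$ is $C$-rigid.

Let $\mathcal R$ be the set of sequences $x=(x_j)_{j\ge0}$ in $\{-1,1\}^2$, and define

$$
c_j(x)=\sum_{i<j}\rho^ix_i,\qquad c_\infty(x)=\lim_jc_j(x),\qquad f(p,x)=-\sum_{j\ge0}\mu^jH(x_j)(p-c_j(x)).
$$

This problem has pattern $\mathcal M$. Let $p=c_\infty(x)$, and let $z\ne x$ first differ from $x$ at the index $n$. In $f(p,z)-f(p,x)$ the terms with $j<n$ cancel, and the $n$-th term is

$$
\mu^n\rho^nH(x_n-z_n)(x_n+e),\qquad\text{with }\|e\|_\infty\le1-\sigma .
$$

Both its components are at least $(2\sigma-8\tau)\mu^n\rho^n=\sigma\mu^n\rho^n$.

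For $j>n$, the vectors $p-c_j(x)$ and $p-c_j(z)$ have maximum norm at most $4\rho^n$. Also $\|H(u)h\|_\infty\le4\|h\|_\infty$ for $u\in\{-1,1\}^2$. So the remaining terms change each component by at most

$$
32\rho^n\sum_{j>n}\mu^j\le64\mu^{n+1}\rho^n<\sigma\mu^n\rho^n.
$$

Hence $f(p,z)-f(p,x)\in\operatorname{int}C$, and $\mathrm{IE}(c_\infty(x))=\{x\}$.

The set $c_\infty(\mathcal R)$ is the four-corner Cantor set of ratio $\rho$. It has no isolated points, and its points have pairwise different solutions. It is therefore contained in $\Sigma$. Its dimension $\log4/\log(1/\rho)$ tends to $2$ as $\rho\to1/2$.

The next result drops the affine dependence on $p$. The mapping $\mathrm{IE}$ is defined as before.

**Theorem 2 (Nonlinear perturbations).** *Let $f(p,x)=f_0(x)+g(p,x)$, where $\mathcal R\subseteq\mathbb R^n$ and $f_0$ are arbitrary. Suppose that:*

(i) *$g:P\times\mathbb R^n\to\mathbb Y$ is of class $C^2$ near $(\bar p,\bar x)$;*

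(ii) *the mixed derivative $\Lambda=\mathrm D_x\mathrm D_pg(\bar p,\bar x):\mathbb R^n\to\mathbb R^{m\times k}$ is injective and has a $C$-rigid range.*

*Then there are $r_0,\gamma>0$, independent of $f_0$ and $\mathcal R$, such that $\mathrm{IE}_0(p)=\mathrm{IE}(p)\cap\mathrm B(\bar x,r_0)$ has the following property. For every ball $\mathrm B(a,2r)\subseteq\mathrm B(\bar p,r_0)$ with $r>0$, either $\mathrm{IE}_0(\mathrm B(a,r))$ is a single point, or $\mathrm B(a,2r)$ contains a ball of radius $\gamma r$ disjoint from $\operatorname{dom}\mathrm{IE}_0$.*

*In particular, if $\bar x\in\mathrm{IE}(\bar p)$ and $\operatorname{dist}(\bar x,\mathrm{IE}(p))\to0$ as $p\to\bar p$, then $\mathrm{IE}_0(p)=\{\bar x\}$ for all $p$ near $\bar p$.*

*Proof.* Apply Proposition 2 with $\mathcal M=\Lambda(\mathbb R^n)$, $Q=\mathbb B$ and $\Omega=\operatorname{int}(2\mathbb B)$. Take the resulting $\delta$ to be at most $1/3$, so that every $\delta$-net of $\Omega$ has at least two points in $Q$. Let $\gamma$ be given by Remark 2(b). Choose $\beta>0$ with $\|\Lambda u\|\ge\beta\|u\|$ for all $u$. Choose $r_0$ so that

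$$
\|\mathrm D_x\mathrm D_pg-\Lambda\|\le\beta\delta/4\qquad\text{on }\mathrm B(\bar p,r_0)\times\mathrm B(\bar x,r_0).
$$

If the second alternative fails, there are a $\delta$-net $N$ of $\Omega$ and points $x_h\in\mathrm{IE}_0(a+rh)$, $h\in N$. Fix $h_0\in N\cap Q$ and set

$$
\varphi_h(q)=f(a+rq,x_{h_0})-f(a+rq,x_h),\qquad v_h=\varphi_h(h),\qquad A_h=r\Lambda(x_{h_0}-x_h).
$$

By the choice of $r_0$, one has $\|\mathrm D\varphi_h-A_h\|\le\delta\|A_h\|/4$ on $\Omega$. As $\Omega$ has diameter $4$,

$$
\|\varphi_h(q)-v_h-A_h(q-h)\|\le\delta\|A_h\|,\qquad\forall q\in\Omega .
$$

For $q\in N$, moreover, $v_q-\varphi_h(q)=f(a+rq,x_h)-f(a+rq,x_q)\in C$. Thus $(v_h,A_h)_{h\in N}$ is a $(\delta,0)$-jet vanishing at $h_0$. By Proposition 2 and the injectivity of $\Lambda$, all $x_h$ with $h\in N\cap Q$ coincide.

Now let $h'\in Q$ and $x'\in\mathrm{IE}_0(a+rh')$. Repeat the argument on $N\cup\{h'\}$ with $x_{h'}=x'$. At least one of the previous choices in $Q$ is unchanged, so $x'$ equals their common value. This is the first alternative.

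Under the last assumption, $\operatorname{dom}\mathrm{IE}_0$ contains a small ball $\mathrm B(\bar p,2r)$, which rules out the second alternative. $\square$

In this setting, then, the modulus of Lipschitz lower semicontinuity studied in [12] is zero whenever it is finite. Motion has to come from another source, such as the feasible region. For that case Theorem 1 gives a calmness criterion whose only hypothesis, beyond Lipschitz behaviour of the data, is the solvability of finitely many tilted problems.

Let $(T,d)$ be a metric space, let $\mathcal R:T\rightrightarrows\mathbb R^n$ and let $\phi:T\times\mathbb R^n\to\mathbb Y$. Write $\mathrm{IE}_\phi(t)$ for the set of ideal efficient solutions of $\phi(t,\cdot)$ on $\mathcal R(t)$. Fix a linear mapping $\Lambda:\mathbb R^n\to\mathbb R^{m\times k}$ with $C$-rigid range and with $\|\Lambda u\|\ge\beta\|u\|$ for some $\beta>0$. Fix a net $N$ as in Theorem 1(ii) for this range, with $Q=\mathbb B$ and $\Omega=\operatorname{int}(2\mathbb B)$. Finally, fix $\eta\in\mathbb Y$ with $\|c\|\le\langle\eta,c\rangle$ on $C$.

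**Corollary 1 (Calmness from finitely many tilts).** *Let $\bar x\in\mathrm{IE}_\phi(\bar t)$. Suppose that:*

(i) *$\phi$ is Lipschitz with constant $\ell_\phi$ for the sum metric;*

(ii) *for $t$ near $\bar t$, one has $\mathcal R(t)\subseteq\mathcal R(\bar t)+\ell_1d(t,\bar t)\mathbb B$ and $\bar x\in\mathcal R(t)+\ell_2d(t,\bar t)\mathbb B$;*

(iii) *for $t$ near $\bar t$ and each $p\in N$, the objective $\phi(t,x)+(\Lambda x)p$ has an ideal efficient solution on $\mathcal R(t)$.*

*Then, for $t$ near $\bar t$, $\mathrm{IE}_\phi(t)$ consists of one point $x_t$, and*

$$
\|x_t-\bar x\|\le\Big(\ell_1+\frac{\|\eta\|\,\ell_\phi\,(2+\ell_1+\ell_2)}{\beta}\Big)\,d(t,\bar t).
$$

*Proof.* By Theorem 1(ii), one point $x_t\in\mathcal R(t)$ is ideal for all tilts $p\in\mathbb B$. For $x\in\mathcal R(t)$ and $p\in\mathbb B$, put $y=\phi(t,x)-\phi(t,x_t)$ and $y'=(\Lambda(x-x_t))p$. Then $y\pm y'\in C$, so $2\|y'\|\le\|y+y'\|+\|y-y'\|\le2\langle\eta,y\rangle$. Maximizing over $p$ gives

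$$
\beta\|x-x_t\|\le\langle\eta,\phi(t,x)-\phi(t,x_t)\rangle,\qquad\forall x\in\mathcal R(t). \tag{10}
$$

Hence $\mathrm{IE}_\phi(t)=\{x_t\}$, and $x_{\bar t}=\bar x$.

Choose $x'\in\mathcal R(\bar t)$ within $\ell_1d(t,\bar t)$ of $x_t$, and $x''\in\mathcal R(t)$ within $\ell_2d(t,\bar t)$ of $\bar x$. Adding (10) at $(\bar t,x')$ and at $(t,x'')$ gives

$$
\begin{aligned}
\beta\|x'-\bar x\|&\le\langle\eta,\phi(\bar t,x')-\phi(t,x_t)\rangle+\langle\eta,\phi(t,x'')-\phi(\bar t,\bar x)\rangle\\
&\le\|\eta\|\,\ell_\phi\,(2+\ell_1+\ell_2)\,d(t,\bar t).
\end{aligned}
$$

The triangle inequality completes the proof. $\square$

The step from invariance under tilts to the sharp growth (10) is known in scalar optimization (see [5]). Here the invariance is deduced from solvability alone. This has no scalar counterpart, because for $m=1$ the only rigid pattern is $\{0\}$. A related phenomenon occurs in mechanism design, where the incentive constraints of several agents generically admit only constant choice functions [8].

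## 5. Conclusions

Whether a class of affine perturbations can move an ideal efficient solution throughout a region of parameters is decided by condition (2). If (2) has a nonzero solution, a quadratic problem already exhibits such motion. If not, solutions change only across gaps of proportional size. This holds without convexity, continuity or compactness, and with constants independent of the problem.

The constants in Proposition 2 come from a compactness argument and are not explicit. It would be useful to bound them, and hence the size of the test net, in terms of the matrices $T_i$ of Proposition 1(iii). The largest possible dimension of $\Sigma$ for a given rigid pattern is also left open, even for the rotations of Example 1.

## References

1. Borken, M.: A characterization of submanifolds of $\mathbb R^{m\times n}$ satisfying optimal rigidity estimates. arXiv:2609.13218 (2026)
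2. Bryant, R.L., Chern, S.S., Gardner, R.B., Goldschmidt, H.L., Griffiths, P.A.: Exterior Differential Systems. Springer, New York (1991)
3. Deepan, U., Kumam, P., Chaipunya, P.: Stability of ideal Nash equilibrium points in generalized multi-criteria games, interval-valued games, and existence in single-leader–multi-follower problems. arXiv:2610.41439 (2026)
4. De Philippis, G., Guerra, A., Tione, R.: Unique continuation for differential inclusions. arXiv:2312.05022 (2023)
5. Domínguez Corella, A.: On the geometry of sharp minima. arXiv:2605.24766 (2026)
6. Friesecke, G., James, R.D., Müller, S.: A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. Comm. Pure Appl. Math. 55, 1461–1506 (2002)
7. Guerra, A., Raiţă, B., Schrecker, M.: Compensation phenomena for concentration effects via nonlinear elliptic estimates. arXiv:2112.10657 (2021)
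8. Jehiel, P., Meyer-ter-Vehn, M., Moldovanu, B., Zame, W.R.: The limits of ex post implementation. Econometrica 74, 585–610 (2006)
9. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
10. Silberberg, E.: A revision of comparative statics methodology in economics, or, how to do comparative statics on the back of an envelope. J. Econom. Theory 7, 159–172 (1974)
11. Šverák, V.: Rank-one convexity does not imply quasiconvexity. Proc. Roy. Soc. Edinburgh Sect. A 120, 185–189 (1992)
12. Uderzo, A.: A condition for the stability of ideal efficient solutions in parametric vector optimization via set-valued inclusions. arXiv:2111.00461 (2021). Revised version: J. Global Optim. 85, 917–940 (2023)
13. Uderzo, A.: On some global implicit function theorems for set-valued inclusions with applications to parametric vector optimization. arXiv:2405.01123 (2024)
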